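\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathds{1}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\Z}[1]{\boldsymbol{Z_{#1}}}
\newcommand{\phib}{\boldsymbol{\emptyset}}

\begin{document}

\title{Stationary Responses and Antithetic Integral Control of Nonlinear Stochastic Birth-Death Networks with a Given Sign Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the signs of the interactions in a stochastic network imply about its stationary mean response to an input. The networks have unit birth and death reactions with unknown monotone propensities, bounded production, and degradation comparable to first order. The answer is a dichotomy, decided by linear programs. If all walks from the input to the output have the same sign, the response is monotone. Otherwise, every continuous curve on a bounded input interval can be approximated by a response, up to an additive constant. One negative feedback loop therefore allows any shape, although it forces deterministic steady states to be monotone. A walk of the wrong sign can reverse the response even with first-order degradation, no self-regulation, and globally convergent rate equations. We also characterize the closure of the set of step-response matrices. Finally, when the controlled and actuated species differ, antithetic integral control succeeds for every network with the given signs, and every set-point inside its open-loop range, if and only if no input-output walk is negative.\\

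\noindent Keywords. \emph{Stochastic reaction networks; Sign patterns; Output-Controllability; Dose response; Antithetic Integral Control}
\end{abstract}

\section{Introduction}

Often all that is known about a regulatory network is which species activate or repress which others. One would like to decide from this alone whether producing more of one species raises the mean of another, and whether an integral controller acting on the first can regulate the second. For unimolecular networks, the antithetic integral controller regulates the mean to any accessible set-point as soon as the network is ergodic and output-controllable \cite{BGK}. Briat and Khammash \cite{BK} showed that these properties can be read off the sign pattern by linear programming. Their first moments obey a positive linear system, so a path from the input to the output guarantees a positive static gain. Repression destroys both this positivity and the closure of the moment equations. The possible loss of output-controllability is named in \cite{BKdelay} as the obstacle to a nonlinear theory.

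For differential equations, such questions belong to the theory of sign-solvability \cite{BMQ}. Yu and Sontag \cite{YS24} proved that, when the Jacobian has a constant sign pattern with negative diagonal, a branch of nondegenerate steady states can be non-monotone only if there are two input-output paths of opposite signs or a positive cycle; see also \cite{YS26}. Negative feedback alone is thus harmless. For stochastic networks, comparison theorems give sufficient conditions for monotonicity \cite{Massey,Campos,CCS,Anderson}. They order entire trajectories, which is much more than ordering stationary means. Examples show that stochastic and deterministic responses can differ \cite{Paulsson,Perturb}. To our knowledge, it was not known which sign patterns force a monotone stationary mean, or what the other patterns allow.

The objective of this paper is to answer both questions for birth-death networks with monotone propensities satisfying the growth bounds \eqref{eq:bounds}. The relevant objects are the \emph{walks} of the interaction graph, which, unlike paths, may go around cycles. The response is nondecreasing for all kinetics if and only if no input-output walk is negative (Theorem \ref{th:sign}). This remains so within the usual model of gene regulation, in which only production is regulated. If walks of both signs exist, then responses approximate every continuous curve on a bounded interval, up to an additive constant (Theorem \ref{th:any}). With an input on every species, the walk signs are the only constraints on the matrix of step responses, up to closure (Theorem \ref{th:matrix}). For distinct actuated and controlled species, the absence of negative walks also characterizes the patterns on which antithetic control works at every set-point inside the open-loop range (Theorem \ref{th:aic}).

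The mechanism is that the upper and lower tails of a fluctuating species can carry separate signals. A rare excursion can travel around a negative loop, return in the opposite tail, and be amplified until it dominates the mean. The constructions use steep propensities and widely separated rates. Theorems \ref{th:any} and \ref{th:matrix} also use regulated degradation and negative self-regulation. As in the sign approach of \cite{BK}, conversion reactions are excluded, and so are other reactions that change several species at once.

\medskip\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the networks and the controller, and Section \ref{sec:notions} the sign classes. Monotonicity is characterized in Section \ref{sec:sign}, the possible responses in Section \ref{sec:real}, and antithetic control in Section \ref{sec:aic}. Section \ref{sec:ex} contains two examples.

\medskip\noindent\textbf{Notations.} We write $e_i$ for the standard basis vectors, $|x|=\sum_i|x_i|$, $a^+=\max(a,0)$, and $\one[\cdot]$ for an indicator. The signs $\pm$ are identified with $\pm1$. Markov generators are denoted by $\A$. The positive constants $c$ and $C$ may change from line to line.

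\section{Preliminaries}\label{sec:prel}

\subsection{Stochastic birth-death networks}

A \emph{network} has species $\X{1},\ldots,\X{d}$ and reactions
\begin{equation*}
\phib\xrightarrow{\ f_j(x)+u_j\ }\X{j},\qquad \X{j}\xrightarrow{\ g_j(x)\ }\phib,\qquad j=1,\ldots,d,
\end{equation*}
where the labels are propensities, $x\in\mathbb{Z}_{\ge0}^d$ is the state and $u\in\mathbb{R}^d_{\ge0}$ is the input. We always assume that
\begin{equation}\label{eq:bounds}
0\le f_j(x)\le\bar f,\qquad \underline\gamma x_j\le g_j(x)\le\bar\gamma x_j
\end{equation}
for some positive constants that depend on the network.

Each $X_j$ is dominated by an immigration-death chain, so its moments of every order are bounded in time. The origin is accessible from every state, and $\A|x|\le d\bar f+|u|-\underline\gamma|x|$. By the Foster--Lyapunov criterion \cite[Theorem 6.1]{MT}, these two facts give a unique stationary distribution, whose means $m_j(u)$ satisfy
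\begin{equation}\label{eq:erg}
|\E_x[X_j(t)]-m_j(u)|\le C(1+|x|)e^{-ct}.
\end{equation}

\begin{define}
Let $\X{1}$ be the actuated species and $\X{\ell}$ the output. The \emph{response} of the network is $y(u):=m_\ell(ue_1)$, for scalar $u\ge0$. For a step size $U>0$, its \emph{step-response matrix} $G$ has entries $G_{ji}:=m_j(Ue_i)-m_j(0)$.
\end{define}

\subsection{Antithetic integral control}

The controller of \cite{BGK} replaces the constant input by the reactions
\begin{equation}\label{eq:aic}
\phib\xrightarrow{\ \mu\ }\Z{1},\quad
\phib\xrightarrow{\ \theta x_\ell\ }\Z{2},\quad
\Z{1}+\Z{2}\xrightarrow{\ \eta z_1z_2\ }\phib,\quad
\phib\xrightarrow{\ kz_1\ }\X{1},
\end{equation}
where $\mu,\theta,\eta,k>0$. The set-point $\mu/\theta$ is called \emph{attainable} if $\inf y<\mu/\theta<\sup y$. The closed loop is \emph{ergodic} if its distribution converges to the same stationary distribution from every initial state.

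\section{Notions of sign pattern for nonlinear networks}\label{sec:notions}

\subsection{Qualitative classes}

A \emph{sign pattern} is a matrix $\Sigma\in\{0,+,-\}^{d\times d}$ with negative diagonal.

\begin{define}
A network belongs to $\Q(\Sigma)$ if, for all $i,j$, both $f_j$ and $-g_j$ are nondecreasing in $x_i$ when $\Sigma_{ji}=+$, nonincreasing in $x_i$ when $\Sigma_{ji}=-$, and independent of $x_i$ when $\Sigma_{ji}=0$. It belongs to the subclass $\Q_0(\Sigma)$ of \emph{gene networks} if, in addition, $g_j(x)=\gamma_jx_j$ and $f_j$ does not depend on $x_j$.
\end{define}

The negative diagonal rules out self-activation.

\begin{remark}\label{rem:strict}
One can make every interaction strict, and the network irreducible, by adding to the $f_j$ small positive bounded terms that are strictly monotone. This changes the means arbitrarily little, uniformly on bounded sets of inputs. Indeed, the stationary distributions have bounded second moments, and every limit point solves the unperturbed balance equations.
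\end{remark}

\subsection{Walks and the tail graph}

The interaction graph has an edge $i\to j$ of sign $\Sigma_{ji}$ whenever $i\ne j$ and $\Sigma_{ji}\ne0$. A \emph{walk} is a sequence of consecutive edges, possibly with repetitions, and its sign is the product of their signs. The empty walk from $i$ to $i$ is positive.

We call $(j,+)$ and $(j,-)$ the upper and lower \emph{tails} of species $j$. The \emph{tail graph} has an edge $(i,s)\to(j,s\Sigma_{ji})$ for every edge $i\to j$ and each sign $s$. This doubling is classical in the theory of monotone systems; see e.g. \cite{ESS}. Let $T$ be its adjacency matrix, with columns indexed by the sources of the edges.

\begin{proposition}\label{prop:lp}
The following statements are equivalent:
\begin{enumerate}[(a)]
\item There is no negative walk from $1$ to $\ell$.
\item The following linear program is feasible:
\begin{equation}\label{eq:lp}
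\begin{array}{rl}
\textnormal{Find}& w\in\mathbb{R}^{2d}_{\ge0}\\
\textnormal{s.t.}& w^T(T-dI)+e_{(\ell,+)}^T=0,\quad w_{(1,-)}=0.
\end{array}
\end{equation}
\end{enumerate}
The same holds for positive walks, with $w_{(1,+)}$ in place of $w_{(1,-)}$.
\end{proposition}
\begin{proof}
The columns of $T$ sum to less than $d$. The first equation therefore has the unique solution $w^T=\sum_{q\ge0}d^{-q-1}e_{(\ell,+)}^TT^q$. Its entry $w_{(1,s)}$ is positive exactly when $(\ell,+)$ can be reached from $(1,s)$, that is, when some walk from $1$ to $\ell$ has sign $s$.
\end{proof}

\subsection{A comparison result}

The next result is the standard coupling argument \cite{Massey,Campos}, applied to the part of the network between the input and the output. A deterministic counterpart is in \cite{AS}.

\begin{proposition}\label{prop:coupling}
Assume that all walks from $1$ to $\ell$, if any, have sign $s$. Let $X,X'$ be copies of a network in $\Q(\Sigma)$ with inputs $u(t),u'(t)$ on $\X{1}$, possibly generated by a controller. Assume that $X_1(0)\le X_1'(0)$ and that the other initial counts agree. Then the copies can be coupled so that $s(X'_\ell-X_\ell)\ge0$ up to the first time at which $u>u'$.
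\end{proposition}
\begin{proof}
Only the species from which $\ell$ can be reached matter. Split them into the set $J$ of those reachable from $1$ and the remaining set $J_0$. Species in $J_0$ are regulated only from $J_0$. All walks from $1$ to a given $j\in J$ have one sign $s_j$, and every edge $i\to j$ within $J$ has sign $s_is_j$. If $J$ is nonempty, then $s_1=+$ and $s_\ell=s$.

Fire each reaction in both copies at the smaller of its two propensities, and in one copy at the excess rate. The copies then agree on $J_0$. Suppose that $s_i(x_i'-x_i)\ge0$ on $J$, with equality at $i=j$. The sign conditions give $s_j(f_j(x')-f_j(x))\ge0$ and $s_j(g_j(x')-g_j(x))\le0$. Since $u\le u'$ and jumps have size one, no jump can violate these inequalities on $J$.
\end{proof}

\section{Sign results}\label{sec:sign}

We prove in this section that the condition of Proposition \ref{prop:coupling} is necessary even for the monotonicity of the stationary mean.

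\subsection{A preliminary result}

\begin{lemma}\label{lem:hold}
Consider a chain with birth rate $N$ and death rate $x$. Let $J$ consist of $h$ consecutive integers in $[(1-\epsilon)N,(1+\epsilon)N]$, where $\epsilon\le1/2$. From any point of $J$, the chain stays in $J$ during $[0,\tau]$ with probability at least
\begin{equation*}
4(h+1)^{-2}\exp\big(-2N\tau(\pi^2h^{-2}+\epsilon^2)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Number the points of $J$ by $q=1,\ldots,h$ and let $\sigma(q)=\sin(\pi q/(h+1))$. Put $a=\sigma(q+1)-\sigma(q)$ and $b=\sigma(q-1)-\sigma(q)$, so that $a+b\ge-\pi^2h^{-2}\sigma$. Writing the death rate as $N(1+\delta)$, with $|\delta|\le\epsilon$, we obtain
\begin{equation*}
N^{-1}\A\sigma^2=2\sigma(a+b)+a^2+(1+\delta)b^2+2\delta\sigma b\ge-2(\pi^2h^{-2}+\epsilon^2)\sigma^2
\end{equation*}
by completing the square in $b$. The function $\sigma^2$ lies between $4(h+1)^{-2}$ and $1$ on $J$, and vanishes at the exit points. Dynkin's formula for the stopped chain gives the result.
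\end{proof}

\subsection{Sign-monotonicity of the stationary response}

\begin{theorem}\label{th:sign}
For any sign pattern $\Sigma$ and output $\ell$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The response of every network in $\Q(\Sigma)$ is nondecreasing.
\item The response of every gene network in $\Q_0(\Sigma)$ is nondecreasing.
\item There is no negative walk from $1$ to $\ell$ or, equivalently, \eqref{eq:lp} is feasible.
\end{enumerate}
Moreover, if (c) fails, then for all $0\le u^0<u^1$ and $R>0$ there is a gene network in $\Q_0(\Sigma)$ with $y(u^0)>Ry(u^1)$. It can be chosen so that, for every $u\in[u^0,u^1]$, its rate equations with linearly interpolated propensities have a globally attracting equilibrium, whose output is nondecreasing in $u$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:coupling} shows that (c) implies (a), which implies (b). It remains to prove the final assertions. A negative walk gives a path
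\begin{equation*}
(1,-)=(j_0,s_0)\to(j_1,s_1)\to\cdots\to(j_n,s_n)=(\ell,+)
\end{equation*}
of distinct vertices in the tail graph. A species may occur twice, with opposite signs, but $j_r\ne j_{r+1}$.

\smallskip\noindent\emph{Step 1: the network.} Let $N$ be a large tenth power and set
\begin{equation*}
h=N^{0.6},\qquad H=N^{0.9},\qquad K=\exp(N^{0.75}),\qquad \gamma=2(u^1-u^0)/H.
\end{equation*}
The constants $c,C$ below do not depend on $N$. Define the switches
\begin{equation*}
I_0(x)=\one[x_1\le N-h],\qquad I_r(x)=\one[s_r(x_{j_r}-N)\ge H],\quad 1\le r<n.
\end{equation*}
With $\kappa_r=N$ for $r<n$ and $\kappa_n=K$, take $g_j(x)=\gamma x_j$ and
\begin{equation}\label{eq:f}
f_j(x)=\gamma\Big(N+\sum_{r\ge1:\,j_r=j}s_r\kappa_rI_{r-1}(x)\Big)-u^0\one[j=1].
\end{equation}
Each sum has at most one negative term, and the sum for $j=1$ has none. Since $u^0/\gamma=O(H)$, all $f_j$ are nonnegative. Term $r$ depends only on $x_{j_{r-1}}$ and is monotone with sign $s_{r-1}s_r=\Sigma_{j_rj_{r-1}}$. Hence the network is in $\Q_0(\Sigma)$.

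We measure time in units of $1/\gamma$. Molecules then die at rate one. The basal birth rates, input included, all equal $N$ at input $u^0$. At input $u^1$, that of $\X{1}$ becomes $N+H/2$.

\smallskip\noindent\emph{Step 2: the switches are rarely on.} Let $p_r$ be the stationary probability that $I_r=1$. Generate basal molecules of each species at the constant basal rate. Declare such a molecule \emph{void} if it is born while the negative term in \eqref{eq:f} is on, and call the molecules produced by the positive term \emph{extra}. Then $X_j$ is the number $Y_j$ of basal molecules, minus the void ones, plus the extra ones. At stationarity, $Y_j$ is Poisson with the basal rate as its mean. The expected number of void or extra molecules due to term $r$ is $\kappa_rp_{r-1}$. In particular,
\begin{equation}\label{eq:mean}
Kp_{n-1}\le y\le N+H/2+Kp_{n-1}.
\end{equation}
If $I_r(X)=1$, then either $I_r(Y)=1$ or a molecule due to term $r$ is present. Therefore
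\begin{equation*}
p_0\le\E[I_0(Y)],\qquad p_r\le\E[I_r(Y)]+Np_{r-1},\quad 1\le r<n.
\end{equation*}
The Poisson bound $\Prob(|Y_j-\E Y_j|\ge t)\le2e^{-t^2/(5N)}$, valid for $t\le N$, now gives
\begin{equation}\label{eq:upper}
p_r(u^0)\le e^{-cN^{0.2}},\qquad p_r(u^1)\le e^{-cN^{0.8}},\qquad 0\le r<n.
\end{equation}
By \eqref{eq:mean}, $y(u^1)\le2N$ for large $N$.

In the remaining probabilistic estimates the input is $u^0$. Since $j_{n-1}\ne\ell$, the set $\{I_{n-1}=1\}$ is left at rate at most $2N$. Its stationary entrance and exit fluxes are equal, so
\begin{equation}\label{eq:flux}
\Prob(I_{n-1}=1\text{ at some time in }[0,t])\le(1+2Nt)p_{n-1}.
\end{equation}
By \eqref{eq:upper} and \eqref{eq:flux}, with probability tending to one no molecule due to term $n$ was born in the last $N$ time units. The expected number of older ones is at most $Ke^{-N}$. The expected numbers due to the other terms also tend to zero. Thus $\Prob(X\ne Y)\to0$, and the set
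\begin{equation*}
S=\{x:\ |x_j-N|<h\text{ for all }j\}
\end{equation*}
has stationary probability at least $1/2$ for large $N$.

\smallskip\noindent\emph{Step 3: an excursion can follow the whole walk.} We claim that, from any state in $S$, the switch $I_{n-1}$ turns on within time $2n$ with probability at least $e^{-CN^{0.7}}$. Throughout the scenario described below, the counts stay within $H+O(h)\le2H$ of $N$.

While $I_{n-1}=0$, the total jump rate in this region is at most $4dN$. Consider a prescribed sequence of at most $2h$ jumps, each of rate at least $N/2$. These are the next jumps, and are completed within time one, with probability at least $\frac12(8d)^{-2h}\ge e^{-CN^{0.6}}$. We refer to this as \emph{forcing} the jumps.

Call a state \emph{$r$-ready} if $I_r$ is the only switch that is on and $x_{j_r}$ is exactly at its threshold. From $S$, force deaths of $\X{1}$ until the state is $0$-ready. Now start from an $r$-ready state with $r\le n-2$, and put $j=j_{r+1}$ and $\tau=36H/N$. Until a switch changes, the species evolve as independent chains, and all but $\X{j}$ have birth rate $N$. We impose one event on each of these chains.

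For $i\ne j$, choose $h$ consecutive integers that contain $x_i$ and on which the switches depending on $x_i$ are constant. This is possible because two thresholds of one species are at least $H$ apart. By Lemma \ref{lem:hold} with $\epsilon=2H/N$, the chain stays there during $[0,\tau]$ with probability at least $e^{-CN^{0.7}}$.

The species $\X{j}$ has birth rate $2N$ if $s_{r+1}=+$, and $0$ otherwise. Stop it when it reaches the threshold of $I_{r+1}$ or falls one step behind its starting point. The ratio of backward to forward rates is at most $2/3$, so it stops at the threshold with probability at least $1/3$. The distance is at most $3H$ and the forward drift is at least $N/2$, so the mean stopping time is at most $6H/N$. It therefore stops at the threshold before time $\tau$ with probability at least $1/6$.

On the intersection of these events, the first switch to change is $I_{r+1}$, and at that moment $x_{j_r}$ is within $h$ of its threshold. If $r+1=n-1$, we are done. Otherwise, force at most $h$ jumps of $\X{j_r}$ to turn $I_r$ off. These jumps have rate at least $N/2$; for births, this is because the negative term of $f_{j_r}$, if present, is controlled by $I_{r-1}$, which is off. The resulting state is $(r+1)$-ready. Multiplying the bounds over the $n$ stages proves the claim.

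\smallskip\noindent\emph{Step 4: conclusion.} The claim and \eqref{eq:flux} give $p_{n-1}(u^0)\ge e^{-CN^{0.7}}$. By \eqref{eq:mean},
\begin{equation*}
y(u^0)\ge\exp(N^{0.75}-CN^{0.7}),
\end{equation*}
which exceeds $2RN\ge Ry(u^1)$ for large $N$.

Finally, consider $\dot x=f(x)-\gamma x+ue_1$ with $u\in[u^0,u^1]$, where each switch is interpolated linearly between consecutive integers. We have $\liminf x_1\ge N$, so $I_0$ eventually vanishes. If $I_{r-1}$ eventually vanishes and $r<n$, then $\limsup s_r(x_{j_r}-N)\le H/2$, so $I_r$ eventually vanishes too. Every solution thus converges to $(N+(u-u^0)/\gamma,N,\ldots,N)$.
\end{proof}

\section{Realization results}\label{sec:real}

We now show that walks of both signs leave no constraint on the shape of the response. Fix $U>0$. In this section inputs range over $[0,U]^d$, all limits and error terms are uniform on that set, and $v_j:=1+u_j$.

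\subsection{Preliminaries}

A \emph{boxed network} lives on a finite box $B=\prod_j\{\alpha_j,\ldots,\beta_j\}\subset\mathbb{Z}^d$. Species $j$ steps up at rate $v_j+f_j(x)$ if $x_j<\beta_j$, and down at rate $1+g_j(x)$ if $x_j>\alpha_j$. Here $f_j,g_j\ge0$ have the monotonicity prescribed by $\Sigma$, with $f_j=0$ on $\{x_j=\beta_j\}$ and $g_j=0$ on $\{x_j=\alpha_j\}$. The chain is irreducible. Denote its stationary distribution by $\pi$, its means by $m_j$, and put
\begin{equation*}
P_{(j,+)}=\pi(x_j=\beta_j),\quad P_{(j,-)}=\pi(x_j=\alpha_j),\qquad \nu_{(j,+)}=v_j,\quad \nu_{(j,-)}=1.
\end{equation*}
A \emph{profile} is a tuple of functions of $u$, consisting of the $d$ means of a boxed network and its $2d$ face probabilities, each of the latter multiplied by an arbitrary positive constant. Let $\mathcal{P}$ be the uniform closure of the set of profiles.

\begin{lemma}\label{lem:ops}
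The set $\mathcal{P}$ is invariant under the following operations, which leave all unmentioned entries unchanged.
\begin{enumerate}
\item[\textnormal{(E)}] For a tail $t$, replace $P_t$ by $\nu_tP_t$.
\item[\textnormal{(R)}] For an edge $t\to(j,s)$ of the tail graph and a constant $a\ge0$, put $P=\nu_t^2P_t$. Replace both $P_t$ and $P_{(j,s)}$ by $P$, and replace $m_j$ by $m_j+saP$.
\end{enumerate}
Moreover, the means of any element of $\mathcal{P}$ can be approximated uniformly, up to additive constants, by those of networks in $\Q(\Sigma)$.
\end{lemma}
\begin{proof}
The operations are continuous, and scaling factors can be absorbed in $a$. It is therefore enough to start from the unscaled profile of a boxed network.

We shall enlarge the box, extend $f_j,g_j$ by composing them with the coordinatewise projection $\Pi$ onto $B$, and add rates that vanish on $B$ and depend on a parameter $K\to\infty$. Composition with $\Pi$ preserves the sign and face conditions. Primes refer to the new chain. For every function $\varphi$ on $B$, we have $\A'(\varphi\circ\Pi)=\A\varphi$ on $B$. Suppose that
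\begin{equation}\label{eq:proj}
\pi'(B^c)\to0\quad\text{and}\quad \E'\big[|\A'(\varphi\circ\Pi)|\one_{B^c}\big]\to0\quad\text{for all }\varphi.
\end{equation}
Then every limit point of $(u,\pi'|_B)$ solves the original balance equations. By uniqueness and compactness, $\pi'|_B\to\pi$ uniformly.

We treat upper tails. For a lower tail, reflect the corresponding coordinate, which exchanges births with deaths and $v_j$ with $1$.

\smallskip\noindent\emph{Operation} (E). Let $t=(i,+)$. Add the level $\beta_i+1$, and add $K\one[x_i>\beta_i]$ to $g_i$. Balancing the fluxes between the two top levels gives
\begin{equation*}
v_i\pi'(x_i=\beta_i)=(K+O(1))\pi'(x_i=\beta_i+1).
\end{equation*}
The fast jumps do not change $\Pi(x)$. Hence \eqref{eq:proj} holds, $KP'_t\to v_iP_t$, and the other entries converge to their old values.

\smallskip\noindent\emph{Operation} (R). Let the edge be $(i,+)\to(j,+)$. Add two levels above $\beta_i$ and $L=\lfloor aK^2\rfloor+1$ levels above $\beta_j$. Put $F=\{x_i=\beta_i+2\}$ and $\zeta=(x_j-\beta_j)^+$. Add
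\begin{equation*}
K\one[x_i>\beta_i]\ \text{ to }g_i,\qquad K^6\one[\zeta>0]\ \text{ to }g_j,\qquad K^7\one_F\one[\zeta<L]\ \text{ to }f_j.
\end{equation*}
These terms satisfy the sign and face conditions. Flux balance in coordinate $i$ gives
\begin{equation}\label{eq:F}
\pi'(x_i>\beta_i)=O(K^{-1}),\qquad K^2\pi'(F)=v_i^2\pi'(x_i=\beta_i)+O(K^{-1}).
\end{equation}
Dropping some negative terms, we have
\begin{align*}
\A'\big((\beta_j+L-x_j)\one_F\big)&\le-K^7\one_F\one[\zeta<L]+O(K^6)\one_F+O(K^2)\one[x_i>\beta_i],\\
\A'\big(\zeta^2\one_{F^c}\big)&\le-(K^6-O(1))\zeta\one_{F^c}+O(1)+O(K^5)\one_F,\\
\A'\big((\beta_j-x_j)^+\one_F\big)&\le-K^7\one_F\one[x_j<\beta_j]+O(1)\one[x_i>\beta_i].
\end{align*}
The left-hand sides have stationary mean zero. Using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:three}
\pi'(F,\zeta<L)=O(K^{-3}),\quad \E'[\zeta\one_{F^c}]=O(K^{-3}),\quad K^7\pi'(F,x_j<\beta_j)=O(K^{-1}).
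\end{equation}
In particular, $\pi'(B^c)\to0$. The only fast jumps that change $\Pi(x)$ are those counted in the last estimate, so \eqref{eq:proj} holds. Equations \eqref{eq:F} and \eqref{eq:three} now yield
\begin{equation*}
K^2\pi'(F)\to v_i^2P_t,\qquad K^2\pi'(\zeta=L)\to v_i^2P_t,\qquad \E'[\zeta]\to av_i^2P_t.
\end{equation*}
The first two limits are the new face probabilities, rescaled, and the third is the change in $m_j$. The other entries converge to their old values.

\smallskip\noindent\emph{Removing the box.} Translate the box so that all $\alpha_j=0$, which adds constants to the means. On $\mathbb{Z}^d_{\ge0}$, take the production and degradation propensities
\begin{equation*}
1+f_j(\Pi x),\qquad \one[x_j>0]+g_j(\Pi x)+K(x_j-\beta_j)^+.
\end{equation*}
They define a network in $\Q(\Sigma)$. Stationarity of $(X_j-\beta_j)^+$ gives $K\E'[(X_j-\beta_j)^+]\le v_j$. Thus \eqref{eq:proj} holds again, and the means converge to those of the translated boxed network.
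\end{proof}

\subsection{Realization of response curves}

We can now state the main result of the paper.

\begin{theorem}\label{th:any}
For any sign pattern $\Sigma$, output $\ell$ and $U>0$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item Some network in $\Q(\Sigma)$ has a non-monotone response.
\item There are both a positive and a negative walk from $1$ to $\ell$.
\item For every continuous $\phi:[0,U]\to\mathbb{R}$ and every $\epsilon>0$, there are a network in $\Q(\Sigma)$ and a constant $y_0$ such that
\begin{equation*}
|y(u)-y_0-\phi(u)|<\epsilon\qquad\text{for all }u\in[0,U].
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (c) implies (a), and (a) implies (b) by Proposition \ref{prop:coupling}. Assume (b). For each sign $s$, choose a shortest nonempty walk $W_s$ from $(1,+)$ to $(\ell,s)$ in the tail graph. Such a walk exists also when $\ell=1$ and $s=+$, since a negative closed walk can be traversed twice. By minimality, $(1,+)$ is not an interior vertex of $W_s$.

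Restrict the profiles to inputs $ue_1$. Then $\nu_{(1,+)}=v:=1+u$, and $\nu_t=1$ for every other tail. Apply (R) along the successive edges of $W_s$, with $a=0$ on all edges but the last. If $P_{(1,+)}=v^{2q-2}$ before this pass, then $P_{(1,+)}=v^{2q}$ after it, and $sav^{2q}$ has been added to $m_\ell$.

Start from the one-point box $\{0\}$, whose means are zero and whose face probabilities are one. The sign $s$ and the constant $a\ge0$ can be chosen freely at each pass. Hence $\mathcal{P}$ contains an element with
\begin{equation*}
m_\ell(ue_1)=\sum_{q=1}^Ma_q(1+u)^{2q}
\end{equation*}
for any $M$ and any real $a_1,\ldots,a_M$. Polynomials in $(1+u)^2$ are dense in $C[0,U]$ by the Weierstrass theorem. The last assertion of Lemma \ref{lem:ops} gives (c).
\end{proof}

\begin{remark}
The curve is carried by rare, large excursions of the output, but a slow reporter displays it in single cells. Let a reporter $Y$ be produced at rate $\Omega\delta X_\ell$ and degraded at rate $\delta Y$. At stationarity, $Y/\Omega$ has mean $y(u)$ and variance
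\begin{equation*}
\frac{y(u)}{\Omega}+\operatorname{Var}\Big(\int_0^\infty\delta e^{-\delta t}X_\ell(-t)\,dt\Big).
\end{equation*}
By \eqref{eq:erg}, this variance tends to zero as $\Omega\to\infty$ and $\delta\to0$.
\end{remark}

\subsection{Realization of step-response matrices}

\begin{theorem}\label{th:matrix}
For any sign pattern $\Sigma$, step size $U>0$ and $G\in\mathbb{R}^{d\times d}$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item $G$ is a limit of step-response matrices of networks in $\Q(\Sigma)$.
\item Whenever $G_{ji}\ne0$, there is a walk from $i$ to $j$ with the sign of $G_{ji}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:coupling}, applied to each pair of species, shows that (a) implies (b).

For the converse, start with independent species on $\{0,\ldots,\beta\}^d$, with $f_i=0$ and $g_i=\gamma_ix_i$. The step-response matrix is diagonal. Its $i$th diagonal entry is $\beta/2-O(1)$ for $\gamma_i=0$ and large $\beta$, and tends to zero as $\gamma_i\to\infty$. By continuity, it can be made arbitrarily close to $G_{ii}^+$.

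Treat the remaining nonzero entries $G_{ji}$ one at a time. Let $s$ be the sign of the entry, and choose a walk from $(i,+)$ to $(j,s)$, which is necessarily nonempty. Apply (E) $q$ times at $(i,+)$. Then apply (R) along the walk, with $a=0$ except on the last edge. The only change in the means is that $sav_i^q\psi(u)$ is added to $m_j$, where $\psi$ is positive and independent of $q$ and $a$. Choose $a$ so that this term equals $G_{ji}$ at $u=Ue_i$. At $u=0$ and at $u=Ue_{i'}$, $i'\ne i$, it is then $O((1+U)^{-q})$. Take $q$ large before moving to the next entry. Lemma \ref{lem:ops} concludes the proof.
\end{proof}

\section{Sign antithetic integral control}\label{sec:aic}

The following result is a nonlinear counterpart of the sign theorem for antithetic control in \cite{BK}. The failure it exhibits is a form of windup, a phenomenon studied for biomolecular controllers in \cite{Plesa}. Here it occurs at a set-point that a constant input achieves.

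\begin{theorem}\label{th:aic}
For any sign pattern $\Sigma$ and output $\ell\ne1$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item For every network in $\Q(\Sigma)$ and all $\mu,\theta,\eta,k>0$ with $\mu/\theta$ attainable, the closed loop with \eqref{eq:aic} is ergodic and $\E[X_\ell(t)]\to\mu/\theta$.
\item The same holds for every gene network in $\Q_0(\Sigma)$.
\item The linear program \eqref{eq:lp} is feasible.
\end{enumerate}
Moreover, if (c) fails, there are a gene network in $\Q_0(\Sigma)$ and an attainable set-point for which the closed loop is not ergodic for any $\eta,k>0$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Write $D=z_1-z_2$, so that $\A D=\mu-\theta x_\ell$. The closed loop is non-explosive because its birth rates grow at most linearly. The species $\X{j}$, $j\ne1$, are still dominated by immigration-death chains.

\smallskip\noindent\emph{(b) implies (c).} If (c) fails, Theorem \ref{th:sign} gives a gene network with $y(1)<y(0)$. Choose $\mu/\theta$ strictly between these values and put $b=\theta y(0)-\mu>0$. For the open loop with zero input, let
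\begin{equation*}
\Phi(x)=\int_0^\infty\big(\E_x[X_\ell(t)]-y(0)\big)\,dt.
\end{equation*}
By \eqref{eq:erg}, $|\Phi(x)|\le C(1+|x|)$, and the open-loop generator maps $\Phi$ to $y(0)-x_\ell$. In closed loop, therefore,
\begin{equation}\label{eq:escape}
\A(\theta\Phi-D)=b+\theta kz_1\big(\Phi(x+e_1)-\Phi(x)\big)\ge b-Cz_1(1+|x|).
\end{equation}

Modify the annihilation propensity to $\eta z_1\max(z_2,R)$, allowing $z_2\in\mathbb{Z}$. This does not affect \eqref{eq:escape}. The pair $(Z_1,|X|)$ is now dominated by an ergodic unimolecular network $(\bar Z,\bar S)$ with birth rates $\mu$ and $d\bar f+k\bar Z$, and death rates $\eta R\bar Z$ and $\underline\gamma\bar S$. Its moments are bounded, and its stationary mean of $\bar Z(1+\bar S)$ tends to zero as $R\to\infty$. For large $R$, the time average of the right-hand side of \eqref{eq:escape} is thus eventually at least $b/2$, almost surely.

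The Dynkin martingale of $\theta\Phi-D$ has variance $O(t)$, so it is almost surely $o(t)$. The same holds for $\Phi(X(t))$, since the birth and death counts of $\bar S$ have the same asymptotic rate. Hence $Z_2\ge-D\to\infty$ almost surely in the modified chain. By the Markov property, there is a state from which, with positive probability, $Z_2$ tends to infinity without ever falling below $R$. On that event the modified and original chains coincide. The original closed loop is therefore not ergodic. This also proves the final assertion.

\smallskip\noindent\emph{(c) implies (a).} The response is nondecreasing, so there are $u^*,a>0$ with
\begin{equation*}
\theta y(0)+4a\le\mu\le\theta y(u^*)-4a.
\end{equation*}
Denote the closed-loop state by $\xi$, and put $\langle\varphi\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t\E[\varphi(\xi(s))]\,ds$.

We first bound all directions other than $D$. From $\A z_1=\mu-\eta z_1z_2$ we get $\langle z_1z_2\rangle\le\mu/\eta$. Let $\omega=x_1-2kz_1/\underline\gamma$, $\psi(\omega)=\log_2(1+2^\omega)$ and $\nabla=\psi(\omega)-\psi(\omega-1)$. We have $\psi(\omega+1)-\psi(\omega)\le2\nabla$ and $0<\nabla\le\min(1,2^\omega)$, and $\nabla\ge1/3$ when $\omega\ge0$. Consequently,
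\begin{equation*}
\A\psi(\omega)\le(2\bar f-\underline\gamma\omega)\nabla+Cz_1z_2\le C-\underline\gamma\omega^+/3+Cz_1z_2.
\end{equation*}
The function $V=\sum_{j\ne1}x_j+z_1z_2+\omega^+$ thus satisfies $\langle V\rangle\le C$, for all initial states.

For $\tau>0$, let $\Delta(\xi)=\tau^{-1}(\E_\xi|D(\tau)|-|D(0)|)$. Counting the jumps of $D$ gives $\Delta\le C_0(1+x_\ell)$, with $C_0$ independent of $\tau$. By the Cauchy--Schwarz and Markov inequalities, we can fix $M$, independently of the initial state, such that
\begin{equation}\label{eq:M}
\big\langle(C_0(1+x_\ell)+2a)\one[V>M]\big\rangle\le a.
\end{equation}
Using \eqref{eq:erg}, fix $\tau$ so that the open-loop average of $\theta\E_x[X_\ell]$ over $[0,\tau]$ is within $a$ of $\theta y(u)$ whenever $|x|\le M$ and $u\in\{0,u^*\}$.

We claim that $\Delta\le-2a$ on $\{V\le M,\ |D|\ge R\}$ for large $R$. From these states, the number of jumps of $D$ in $[0,\tau]$ and the integral $\int_0^\tau X_\ell\,dt$ have uniformly bounded second moments. Up to errors that vanish as $R\to\infty$, we may therefore discard events whose probability tends to zero, and assume that $|D|\ge R/2$ on $[0,\tau]$.
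\begin{itemize}
\item If $D(0)\ge R$, then $kZ_1\ge u^*$ on $[0,\tau]$. By Proposition \ref{prop:coupling}, the output dominates that of the open loop with input $u^*$ started from $(0,x_2,\ldots,x_d)$.
\item If $D(0)\le-R<-M$, then $z_1=0$ and $|x|\le M$. Since $\eta\E\int_0^\tau Z_1Z_2\,dt\le\mu\tau$, the expected number of actuations while $Z_2\ge R/2$ is at most $2k\mu\tau/(\eta R)$. With probability tending to one, $X$ follows the open loop with zero input.
\end{itemize}
In both cases $\Delta\le-3a+o(1)$, which proves the claim.

The set $F=\{V\le M,\ |D|<R\}$ is finite, and for some constant $C_1$ we have
\begin{equation*}
\Delta\le-2a+(C_0(1+x_\ell)+2a)\one[V>M]+C_1\one_F.
\end{equation*}
The time average of $\E[\Delta(\xi(t))]$ telescopes and has a nonnegative lower limit. By \eqref{eq:M}, the expected fraction of time spent in $F$ has lower limit at least $a/C_1$, from every initial state.

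The origin is accessible from every state. Indeed, one can create a molecule of $\Z{1}$ and then reach $x_\ell>0$, because $y(u^*)>0$. One can then equalize $z_1$ and $z_2$, annihilate them, and degrade all other molecules. Thus only the class of the origin can be recurrent. The bound on the time spent in $F$ shows that this class is positive recurrent and is reached from every state with probability at least $a/C_1$, hence almost surely. This proves ergodicity.

Bounded second moments imply that $\E[X_\ell(t)]$ converges to the stationary mean $\bar x_\ell$. Finally, $D(t)/t\to\mu-\theta\bar x_\ell$ almost surely, while $D$ returns to zero at arbitrarily large times. Hence $\bar x_\ell=\mu/\theta$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Gene expression with negative feedback}

Reversal already occurs in the two-stage model of a self-repressing gene,
\begin{equation*}
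\phib\xrightarrow{\ u+K\one[x_2=0]\ }\X{1},\quad
\X{1}\xrightarrow{\ x_1\ }\phib,\quad
\phib\xrightarrow{\ x_1\ }\X{2},\quad
\X{2}\xrightarrow{\ x_2\ }\phib,
\end{equation*}
with $K=q^2$ for an integer $q\ge2$. The translation rate is unbounded, so we argue directly. The chain is ergodic with finite moments, being dominated by the unrepressed model. The deterministic steady state increases with $u$ for every continuous nonincreasing interpolation of the repression term. The stationary means of both species equal
\begin{equation*}
y(u)=u+K\Prob(X_2=0).
\end{equation*}

Let $n_t$ be the number of living proteins made by one transcript born $t$ time units ago. The first two moment equations give $\int_0^\infty\E[n_t]\,dt=1$ and $\int_0^\infty\E[n_t^2]\,dt=3/2$. By Cauchy--Schwarz, $\int_0^\infty\Prob(n_t>0)\,dt\ge2/3$. The number of input-born transcripts that have a living protein is therefore Poisson with mean at least $2u/3$, and
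\begin{equation}\label{eq:ex}
u\le y(u)\le u+Ke^{-2u/3}.
\end{equation}

Now take $u=0$, with stationary distribution $\pi$, and let $p=\Prob(X_2=0)$. By concavity, the three first-order reactions contribute at most $-(x_1+x_2)/(1+2x_1+x_2)$ to the drift of $\log(1+2x_1+x_2)$. This is at most $-1/2$ when $x_2\ge1$, so
\begin{equation*}
\frac{1-p}{2}\le K\sum_{i\ge0}\pi(i,0)\log\frac{2i+3}{2i+1}.
\end{equation*}
The balance equations give $(K+2i)\pi(i,0)\ge K\pi(i-1,0)$. It follows that $\pi(i+j,0)\ge e^{-3}\pi(i,0)$ for $0\le i,j<q$, and hence that $\pi(i,0)\le e^3p/q$ for $i<q$. Splitting the sum at $q$ yields
\begin{equation*}
\frac{1-p}{2}\le Kp\,\frac{e^3\log(2q+1)+1}{q}.
\end{equation*}
Thus $y(0)=Kp\ge c\sqrt K/\log K$, whereas \eqref{eq:ex} gives $y(\frac32\log K)\le1+\frac32\log K$. For large $K$, extra transcription first lowers the mean protein level by an arbitrarily large factor, and later raises it without bound.

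\subsection{Two signals through one species}

Consider the five-species pattern with the positive edges $1\to3$, $2\to3$, $3\to4$ and $3\to5$. In a deterministic model with a unique steady state, $x_4$ and $x_5$ are nondecreasing functions of $x_3$. If a step on input $1$ raises $x_4$ more than a step on input $2$ does, then it also raises $x_5$ at least as much. The local gain matrix from $(u_1,u_2)$ to $(x_4,x_5)$ has rank at most one, as it does for the means of a unimolecular network.

By Theorem \ref{th:matrix}, there are stochastic networks in $\Q(\Sigma)$ for which
\begin{equation*}
\begin{bmatrix}G_{41}&G_{42}\\G_{51}&G_{52}\end{bmatrix}
\quad\text{is arbitrarily close to}\quad
\begin{bmatrix}1&0\\0&1\end{bmatrix}.
\end{equation*}
Biochemical multiplexing has been studied in \cite{deRonde}. In this example it needs neither a repressing edge nor a feedback loop between species, because the two signals occupy different parts of the distribution of $X_3$.

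\end{document}
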